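# Quickest Detection of Dynamic Events in Networks: The Value of Precursors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event spreads through a fixed network of identical sensors with known distributions, and an alarm is wanted once it has reached $\eta\ge2$ nodes. The S-CuSum algorithm of Zou, Veeravalli, Li and Towsley is first-order minimax for this problem, with a delay of order $\log\gamma$ when the mean time to false alarm is $\gamma$. It is asked here whether the first $\eta-1$ changes, called precursors, can shorten this delay. The probability of a false alarm in any $n$ consecutive steps, given no earlier alarm, is required to be at most $\alpha+n/\gamma$. For small $\alpha$ and large $\gamma$, one recursive algorithm is shown to be first-order optimal, in a local minimax sense, for all propagation dynamics at once. It retains the run length guarantee and the minimax delay of S-CuSum. When successive changes are of order $\log\gamma$ apart and $\alpha\to0$ slowly, the optimal delay undergoes a transition. It is of order $\log\gamma$ below a critical spacing, of order $\sqrt{\log\gamma}$ in the critical window (under a variance condition), and of order $\log\log\gamma$ above it. For fixed small $\alpha>0$, the smallest optimal delay over all dynamics is of the order of the $\eta$-fold iterated logarithm of $\gamma$. All leading constants are determined. For $\alpha=0$, precursors give no first-order gain. The bounds extend to events of bounded size in large networks of bounded degree.

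## 1 Introduction

In quickest change detection (QCD), the delay is governed by how hard it is to rule out a false alarm. If false alarms may occur once in $\gamma$ steps, about $\log\gamma$ nats of evidence are needed, and in the classical problem all of it must be collected after the change.

Zou, Veeravalli, Li and Towsley [1] introduced a problem with a different structure. An event spreads through a network of $L$ nodes, and it becomes *significant* only when it reaches its $\eta$-th node. Their Spartan-CuSum (S-CuSum) algorithm discards the $\eta-1$ largest local CuSum statistics and compares the sum of the others with a threshold. It adapts optimally to the way the event spreads *after* becoming significant. The way it spread *before* is removed from the criterion by a supremum.

We ask how the optimal delay depends on this earlier part of the event. The first $\eta-1$ changes are not to be reported, but they are observed, and they reveal roughly when a significant event might be imminent. We show that they can replace $\log\gamma$ by $\log\log\gamma$, or by less, at no first-order cost in the criteria of [1].

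### 1.1 Related Works

The closest work is [1]. Sums of local CuSum statistics go back to Mei [2], and the sum of the smallest ones also appears in Byzantine detection [3]. Second-order optimality for simultaneous changes was established in [4]. Propagating and growing anomalies are studied in [5, 6], where the delay is counted from the first change. QCD with a nuisance change [7] or a confusing change [8] also involves changes that must not be reported. The delay guarantees there are worst-case and of order $\log\gamma$.

We borrow several ideas. Borovkov [9] showed that, under a bound on the total probability of false alarm, a growing threshold gives a delay logarithmic in the change time. Our thresholds are of this kind, with the clock replaced by the CuSum statistic of another node. The use of two error levels follows detection and isolation [10]. Constraints on false alarms in a window are due to Lai [11] and Tartakovsky [12], and [13, 14] explain why a constraint on the mean run length alone can be uninformative. Our converse builds on the change of measure in [11]. It holds for most parameter values, as in Rissanen [15], which yields local minimaxity in the sense of Hájek [16].

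### 1.2 Contributions

Let $d_k$ be the time between the $k$-th and the $(k+1)$-th change, with $d_0=\infty$. Under the constraint $\alpha+n/\gamma$, we show that the optimal time to stop is described by $\eta$ conditions. For every $k<\eta$, the nodes affected after the $k$-th one must together have supplied about
$$\log\min\{\gamma,\ (1+d_k)/\alpha\}$$
nats of evidence. Evidence supplied before the event became significant counts in full.

We construct the Precursor-CuSum (P-CuSum) algorithm, which meets these conditions without knowing the gaps. For small $\alpha$ and large $\gamma$ we prove matching bounds whose constants are uniform in $\alpha$, $\gamma$ and the gaps. No scaling assumption on the gaps is needed. The transition and the iterated logarithm described in the abstract follow as corollaries.

The role of $\alpha$ should be stated plainly. It allows an insignificant event to trigger an alarm with a small one-time probability. The run length constraint of [1] permits this, and P-CuSum satisfies that constraint. If $\alpha=0$, we prove that S-CuSum is first-order optimal for every choice of the gaps.

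### 1.3 Paper Organization

Section 2 states the problem. Section 3 introduces P-CuSum and bounds its false alarms. Section 4 determines the optimal delay. Section 5 treats large networks, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Problem Formulation

Consider a connected graph with $L$ nodes, and let $2\le\eta\le L$. The samples $X_i[t]$ are independent. They have density $f_0$ for $t<\nu_i$ and density $f_1$ for $t\ge\nu_i$, where $\nu_i\in\{1,2,\dots,\infty\}$. The Kullback–Leibler divergence $I$ of $f_1$ from $f_0$ is positive and finite.

We label the nodes so that $\nu_1\le\dots\le\nu_L$ and each set $\{1,\dots,i\}$ is connected. The labels are unknown to the decision maker. The event is *insignificant* if $\nu_\eta=\infty$. Otherwise, its *gap vector* $\boldsymbol d$ has entries $d_i=\nu_{i+1}-\nu_i$, which may be infinite for $i\ge\eta$.

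For a possibly randomized stopping time $\tau$, the delay at $\boldsymbol d$ is
$$J_{\boldsymbol d}(\tau)=\sup\ \mathbb E_{\boldsymbol\nu}[\tau-\nu_\eta\mid\tau\ge\nu_\eta],$$
where the supremum is over all events with gap vector $\boldsymbol d$. The criterion of [1] is $\sup_{d_1,\dots,d_{\eta-1}}J_{\boldsymbol d}(\tau)$. The constraint in [1] is that the worst-case average run length,
$$\mathrm{WARL}(\tau)=\inf_{\boldsymbol\nu:\,\nu_\eta=\infty}\mathbb E_{\boldsymbol\nu}[\tau],$$
is at least $\gamma$.

A bound on the mean allows an algorithm to fire on almost every insignificant event and compensate with rare, very long runs. To exclude this, let $\mathcal C(\alpha,\gamma)$ consist of the stopping times such that
$$\mathbb P_{\boldsymbol\nu}(\tau<s+n\mid\tau\ge s)\le\alpha+\frac n\gamma\qquad\text{for all }s,n\ge1\text{ and all insignificant }\boldsymbol\nu.\tag{1}$$
Before time $\nu_\eta$, the data have the law of an insignificant event. Hence (1) also controls premature alarms.

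**Notation**

Let $\mathcal F_t$ be the information available at time $t$. Write
$$\ell_i[t]=\log\frac{f_1(X_i[t])}{f_0(X_i[t])},\qquad Z_i[r,t]=\sum_{u=r}^t\ell_i[u],$$
with empty sums equal to zero. Set
$$\rho=\int\sqrt{f_0f_1}\in(0,1),\qquad c=\log\frac1\rho,\qquad\Gamma=\lceil\gamma\rceil,\qquad a=\log\min\{\gamma,1/\alpha\}.$$
Jensen's inequality gives $c\le I/2$.

Constants $C$ depend only on $L,f_0,f_1$, and constants $C_\epsilon$ may also depend on $\epsilon$. Their values may change from line to line. **Throughout, we assume $a\ge a_0$**, where $a_0$ is a sufficiently large constant depending only on $L,f_0,f_1$. The value $\alpha=0$ is allowed.

## 3 The P-CuSum Algorithm

### 3.1 Construction

Each node updates its CuSum statistic
$$W_i[t]=(W_i[t-1]+\ell_i[t])^+,\qquad W_i[0]=0.$$
Let $W_{(1)}[t]\ge\dots\ge W_{(L)}[t]$ be the ordered values, and put $W_{(0)}[t]=\infty$. Define
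$$g(x)=\log\min\Big\{\gamma,\frac{1+x}\alpha\Big\},\qquad\phi(y)=y+(L+2)\log(1+y),\qquad h=\phi\circ g.$$
P-CuSum stops at
$$\tau^*=\inf\Big\{t\ge1:\ \sum_{i>k}W_{(i)}[t]\ge h\big(W_{(k)}[t]\big)\ \text{ for all }k=0,\dots,\eta-1\Big\}.\tag{2}$$

Condition $k$ rejects the hypothesis that exactly $k$ nodes are affected. Under that hypothesis, $W_{(k)}/I$ estimates the age of the most recent change. The threshold is low just after that change, and it rises to $\phi(\log\gamma)$ as the change ages.

Each step costs $O(L+\eta\log\eta)$ operations. If $\alpha=0$, then $h$ is constant and $\tau^*$ is S-CuSum with threshold $\phi(\log\gamma)$.

### 3.2 Lower Bound on the WARL

**Theorem 1.** *For every insignificant event and all $s,n\ge1$,*
$$\mathbb P_{\boldsymbol\nu}(\tau^*<s+n\mid\tau^*\ge s)\le\frac{C_1}{a}\Big(\alpha+\frac n\gamma\Big),\tag{3}$$
*where $C_1$ depends only on $L,f_0,f_1$. In particular, $\tau^*\in\mathcal C(\alpha,\gamma)$ and $\mathrm{WARL}(\tau^*)\ge\gamma$.*

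*Proof.* We first bound the probability of an alarm at a given time, and then account for the conditioning. The random walk facts we use are in Lemma 1 of Appendix A.

Suppose that exactly $k$ nodes are affected at time $t$. For $i\le k$, let
$$\underline W_i=\big(Z_i[\max\{\nu_i,t-\Gamma+1\},t]\big)^+\le W_i[t].$$
For $j>k$, let $\widetilde W_j$ be the maximum of $Z_j[t-u+1,t]$ over $0\le u\le\min\{\Gamma,t\}$. Define
$$B_t=\Big\{\sum_{j>k}\widetilde W_j\ge h\big(\min_{i\le k}\underline W_i\big)\Big\},\qquad\min\emptyset=\infty.$$
This event depends only on the last $\Gamma$ time steps. We have $\sum_{i>k}W_{(i)}\le\sum_{j>k}W_j$ and $W_{(k)}\ge\min_{i\le k}W_i$. So an alarm at $t$ implies either $B_t$, or $Z_j[t-u+1,t]>0$ for some $j>k$ and $\Gamma<u\le t$. Each event of the second kind has probability at most $\rho^u$.

The $\widetilde W_j$ are independent of each other and of the $\underline W_i$, and each is stochastically smaller than a standard exponential variable. Their sum is therefore at least $y$ with probability at most $e^{-y}(1+y)^{L-1}$. At $y=h(x)$ this is at most
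$$\frac{Ce^{-g(x)}}{(1+g(x))^3}\le\frac Ca\Big(\frac1\gamma+\alpha\chi(x)\Big),\qquad\chi(x)=\frac1{(1+x)(1+\log(1+x))^2}.$$

If $\underline W_i$ uses $m$ samples, then $\mathbb P(\underline W_i<cm)\le\rho^{m/2}$. Hence
$$\mathbb E\chi(\underline W_i)\le p_m:=\chi(cm)+\rho^{m/2}.$$
The sequence $p_m$ is decreasing and summable, so $p_\Gamma\le C/\gamma$. Bounding $\chi(\min_i\underline W_i)$ by $\sum_i\chi(\underline W_i)$ gives
$$\sum_{t=s}^{s+n-1}\mathbb P(B_t)\le\frac Ca\Big(\frac n\gamma+\alpha L\Big(\sum_mp_m+np_\Gamma\Big)\Big)\le\frac Ca\Big(\alpha+\frac n\gamma\Big).\tag{4}$$

Let $q_s=\mathbb P(\tau^*\ge s)$, with $q_s=1$ for $s\le1$. By independence of disjoint time intervals,
$$q_s-q_{s+n}\le q_{s-\Gamma}\sum_{t=s}^{s+n-1}\mathbb P(B_t)+nL\sum_{u>\Gamma}\rho^uq_{s-u}.\tag{5}$$

We now use an induction of the kind that proves the Lovász local lemma. Suppose that $q_{r-\Gamma}\le2q_r$ for all $r\le s$, which is true for $s=1$. Then $q_{s-u}\le4^{u/\Gamma}q_s$ for $u>\Gamma$. For large $a_0$ we have $4^{1/\Gamma}\rho\le\sqrt\rho$ and $L\sum_{u>\Gamma}\rho^{u/2}\le\gamma^{-2}$. Thus (4) and (5) give (3) at $s$, with $C_1$ independent of $s$.

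Take $a_0\ge8C_1$. Then (3) with $n=\Gamma$ gives $q_s\le2q_{s+\Gamma}$. For any $r\ge2$, applying this with $s=\max\{1,r-\Gamma\}<r$ gives $q_{r-\Gamma}\le2q_r$, which closes the induction.

Finally, (3) with $s=1$ gives $\mathbb P(\tau^*>\lceil2\gamma\rceil)\ge1/2$. Hence $\mathbb E[\tau^*]\ge\gamma$. □

## 4 Asymptotic Analysis

Fix $\boldsymbol d$ and $0\le k<\eta$. Before time $\nu_\eta$, the nodes $i>k$ produce
$$n_k=\sum_{k<i<\eta}(\nu_\eta-\nu_i)=\sum_{k<j<\eta}(j-k)d_j$$
post-change samples. Their total log-likelihood ratio is $S_k=\sum_{k<i<\eta}Z_i[\nu_i,\nu_\eta-1]$. In the next $x$ steps, the nodes $i>k$ produce
$$F_k(x)=\sum_{i>k}\big(x-(\nu_i-\nu_\eta)^+\big)^+$$
more. Thus $G_k(y)=F_k^{-1}(y^+/I)$ is the time they need to supply $y$ further nats.

The function $G_k$ depends only on $d_\eta,\dots,d_{L-1}$. It is nondecreasing, $(1/I)$-Lipschitz, and concave on $[0,\infty)$. It satisfies
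$$\frac{y^+}{LI}\le G_k(y)\le G_{\eta-1}(y),\qquad G_k(\kappa y)\ge\kappa G_k(y)\quad(0\le\kappa\le1).$$

Put $b_0=\log\gamma$ and $b_k=g(d_k)$ for $k\ge1$. Our benchmark is
$$T_\lambda(\boldsymbol d)=\max_{0\le k<\eta}G_k(\lambda b_k-In_k).\tag{6}$$
Equivalently, it is the least $x\ge0$ such that $I\sum_{i>k}(\nu_\eta+x-\nu_i)^+\ge\lambda b_k$ for all $k<\eta$. The parameter $\lambda$ will be close to one.

### 4.1 Example: $L=\eta=2$

S-CuSum waits until both statistics are about $\log\gamma$, so its delay is about $(\log\gamma)/I$ whatever $d_1$ is. In contrast,
$$T_1(\boldsymbol d)=\max\Big\{\frac{(\log\gamma-Id_1)^+}{2I},\ \frac1I\log\min\Big\{\gamma,\frac{1+d_1}\alpha\Big\}\Big\}.$$

The first term is the time needed to establish that something has happened. It vanishes if the first node has already supplied $\log\gamma$ nats. The second term is the time needed to confirm a second change whose position is now uncertain only over about $d_1$ steps. For fixed $\alpha$, it is asymptotic to the S-CuSum delay only if the event stalls for at least $\gamma^{1-o(1)}$ steps.

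### 4.2 Universal Lower Bound on the Delay

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\tau\in\mathcal C(\alpha,\gamma)$ and $0\le k<\eta$. For a gap vector $\boldsymbol d$, consider the inequality*
$$J_{\boldsymbol d'}(\tau)\ge(1-\epsilon)\,G_k\big((1-\epsilon)b_k-In_k\big)-C_\epsilon,\tag{7}$$
*whose right side is computed from $\boldsymbol d$.*

1. *If $k=0$ or $\alpha=0$, then (7) holds for $\boldsymbol d'=\boldsymbol d$.*
2. *If $k\ge1$, then (7) holds for all but at most $\epsilon(d_k+1)$ of the vectors $\boldsymbol d'$ obtained by replacing $d_k$ with an integer in $[0,d_k]$.*

*Moreover,*
$$J_{\boldsymbol d}(\tau)\ge(1-\epsilon)\,\mathbb E\,G_0(b_0-3\log b_0-S_0)-C_\epsilon.\tag{8}$$

*Proof.* See Appendix B. □

### 4.3 Upper Bound on the Delay

**Theorem 3.** *For every $\epsilon\in(0,1)$ and every $\boldsymbol d$,*
$$J_{\boldsymbol d}(\tau^*)\le T_{1+\epsilon}(\boldsymbol d)+C_\epsilon.\tag{9}$$
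*If $d_1+\dots+d_{\eta-1}\le\gamma$, then also*
$$J_{\boldsymbol d}(\tau^*)\le(1+\epsilon)\Big(1+\frac Ca\Big)\mathbb E\,G_0(\phi(b_0)-S_0)+\max_{1\le k<\eta}G_k\big((1+\epsilon)b_k-In_k\big)+C_\epsilon.\tag{10}$$

*Proof.* See Appendix C. □

The proof must use the evidence collected before $\nu_\eta$, so the usual reduction to zero initial statistics is unavailable. The conditioning on $\{\tau^*\ge\nu_\eta\}$ also needs care, because (2) is not monotone in the data.

### 4.4 Asymptotic Optimality of P-CuSum

Let $\mathcal U_\epsilon(\boldsymbol d)$ consist of the gap vectors $\boldsymbol d'$ with $(1-\epsilon)d_i\le d_i'\le d_i$ for $i<\eta$ and $d_i'=d_i$ for $i\ge\eta$. The *local minimax delay* is
$$J^*_\epsilon(\boldsymbol d)=\inf_{\tau\in\mathcal C(\alpha,\gamma)}\ \max_{\boldsymbol d'\in\mathcal U_\epsilon(\boldsymbol d)}J_{\boldsymbol d'}(\tau).$$
It is the best delay available to a designer who knows the precursor gaps to relative accuracy $\epsilon$, and the later gaps exactly.

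The interval $[(1-\epsilon)m,m]$ contains at least $\epsilon(m+1)/2$ integers for every integer $m\ge0$. Theorem 2 therefore gives
$$J^*_\epsilon(\boldsymbol d)\ge(1-\delta)T_{1-\delta}(\boldsymbol d)-C_\delta\qquad(0<\delta<\epsilon/2).\tag{11}$$

**Theorem 4** (P-CuSum, Uniform Optimality). *For every $\epsilon\in(0,1/2]$ and every $\boldsymbol d$,*
$$(1-\epsilon)\,J_{\boldsymbol d}(\tau^*)\le J^*_\epsilon(\boldsymbol d)+C_\epsilon,$$
*where $C_\epsilon$ does not depend on $\boldsymbol d$, $\alpha$ or $\gamma$.*

*Proof.* Let $\kappa=\sqrt{1-\epsilon}$. Choose $0<\delta<(1-\kappa)/2$, so that $1-\delta\ge\kappa(1+\delta)$. Define $\boldsymbol d^\circ$ by $d_i^\circ=\lceil\kappa d_i\rceil$ for $i<\eta$ and $d^\circ_i=d_i$ otherwise. Then
$$n_k(\boldsymbol d^\circ)\le\kappa n_k(\boldsymbol d)+L^2,\qquad b_k(\boldsymbol d^\circ)\ge b_k(\boldsymbol d)-\log2.$$
It follows that $T_{1-\delta}(\boldsymbol d^\circ)\ge\kappa T_{1+\delta}(\boldsymbol d)-C$. Since $\mathcal U_{1-\kappa}(\boldsymbol d^\circ)\subseteq\mathcal U_\epsilon(\boldsymbol d)$, inequality (11) gives
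$$J^*_\epsilon(\boldsymbol d)\ge\kappa^2T_{1+\delta}(\boldsymbol d)-C_\epsilon.$$
Now apply (9). □

Two comparisons with [1] follow.

First, (9) gives $J_{\boldsymbol d}(\tau^*)\le(1+o(1))G_{\eta-1}(\log\gamma)$ as $\gamma\to\infty$, uniformly in $\boldsymbol d$. Under the scaling in [1, (27)], $G_{\eta-1}(\log\gamma)$ is asymptotic to the minimax delay in [1, Theorem 4]. Thus P-CuSum is first-order optimal for the problem posed in [1].

Second, take $\alpha=0$ and $k=\eta-1$ in Theorem 2. Every algorithm in $\mathcal C(0,\gamma)$ has delay at least $(1-o(1))G_{\eta-1}(\log\gamma)$ for *every* $\boldsymbol d$. Together with (9), this shows that S-CuSum with a threshold asymptotic to $\log\gamma$ has delay $(1+o(1))G_{\eta-1}(\log\gamma)$, regardless of the precursors.

### 4.5 Explicit Delays

In [1], the gaps after $\nu_\eta$ are scaled with $\log\gamma$. We now scale the earlier gaps in the same way.

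**Corollary 1.** *Let $\gamma\to\infty$ and $\alpha\to0$ with $\log(1/\alpha)=o(\log\log\gamma)$. Suppose that $Id_i/\log\gamma\to\theta_i$, where $\theta_i\in(0,\infty)$ for $i<\eta$ and $\theta_i\in(0,\infty]$ for $i\ge\eta$. Put $\theta=\sum_{i<\eta}i\theta_i$. Infima below are over $\mathcal C(\alpha,\gamma)$.*

1. *If $\theta<1$, then*
$$J_{\boldsymbol d}(\tau^*)\sim\inf_\tau J_{\boldsymbol d}(\tau)\sim G_0\big((1-\theta)\log\gamma\big)\le\frac{(1-\theta)\log\gamma}{\eta I}.$$
2. *Suppose that the log-likelihood ratio has variance $v\in(0,\infty)$ under $f_1$, and let $s_\gamma=\sqrt{v\log\gamma/I}$. If $(In_0-\log\gamma)/s_\gamma\to z\in\mathbb R$, then, with $\mathcal N$ standard normal,*
$$J_{\boldsymbol d}(\tau^*)\sim\inf_\tau J_{\boldsymbol d}(\tau)\sim\frac{s_\gamma}{\eta I}\,\mathbb E(\mathcal N-z)^+.$$
3. *If $\theta>1$, then for every fixed $\epsilon\in(0,1-1/\theta)$,*
$$\max_{\boldsymbol d'\in\mathcal U_\epsilon(\boldsymbol d)}J_{\boldsymbol d'}(\tau^*)\sim J^*_\epsilon(\boldsymbol d)\sim\frac{\log\log\gamma}{I}.$$

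*Proof.* We have $In_0\sim\theta\log\gamma$ and $b_k\sim\log\log\gamma$ for $k\ge1$. Hence the terms with $k\ge1$ in (6) and (10) are $O(\log\log\gamma)$. Part 1 follows from (7) with $k=0$ and from (9), by letting $\epsilon\to0$.

For part 2, the variables $(b_0+O(\log b_0)-S_0)/s_\gamma$ converge in law to $\mathcal N-z$ and are bounded in $L^2$. Also $G_0(y)\le y^+/(\eta I)$, with equality for $y\le\eta Id_\eta$ (for all $y$ if $\eta=L$). Since $d_\eta/s_\gamma\to\infty$, the bounds (8) and (10) give the result.

For part 3, take $0<\lambda<(1-\epsilon)\theta$. For large $\gamma$ and all $\boldsymbol d'\in\mathcal U_\epsilon(\boldsymbol d)$, every term of (6) with $k\le\eta-2$ vanishes. The remaining term is $\lambda b_{\eta-1}/I$. Apply (9) and (11), and let $\lambda\to1$ from either side. □

An accelerating event can be detected faster still. Write $\log^{(j)}$ for the $j$-fold iterated logarithm.

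**Corollary 2.** *Fix $\alpha\in(0,e^{-a_0}]$ and $\epsilon\in(0,1/2]$. As $\gamma\to\infty$,*
$$\inf_{\boldsymbol d}J^*_\epsilon(\boldsymbol d)\sim\frac{\log^{(\eta)}\gamma}{(L-\eta+1)I}.$$
*P-CuSum attains this value asymptotically when $d_k=\lceil4\log^{(k)}\gamma/I\rceil$ for $k<\eta$ and $d_k=0$ for $k\ge\eta$.*

*Proof.* Consider the stated $\boldsymbol d$. Throughout $\mathcal U_\epsilon(\boldsymbol d)$ we have $b_k\sim\log^{(k+1)}\gamma$ for all $k<\eta$, and $In_k\ge2\log^{(k+1)}\gamma$ for $k\le\eta-2$. Only the term $k=\eta-1$ of (6) survives, so (9) gives the upper bound.

For the converse, fix $\lambda\in(1/2,1)$ and let $\boldsymbol d$ be arbitrary. By (11), it suffices to bound $T_\lambda(\boldsymbol d)$ from below, and we may assume that $T_\lambda(\boldsymbol d)\le\log^{(\eta)}\gamma/I$. Put $m_k=\max_{k\le j<\eta}d_j$. Then
$$\lambda b_k\le IL^2m_{k+1}+L\log^{(\eta)}\gamma\qquad(0\le k\le\eta-2).\tag{12}$$

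We claim that $m_k=\Omega(\log^{(k)}\gamma)$ for $1\le k<\eta$. For $k=1$, this follows from (12) with $k=0$. Suppose that it holds for some $k\le\eta-2$. If $m_{k+1}=m_k$, it holds for $k+1$. Otherwise $d_k=m_k$, so $b_k\ge(1-o(1))\log^{(k+1)}\gamma$, and (12) gives the claim for $k+1$.

Thus $b_{\eta-1}\ge(1-o(1))\log^{(\eta)}\gamma$. Since $n_{\eta-1}=0$, we have $T_\lambda(\boldsymbol d)\ge\lambda b_{\eta-1}/((L-\eta+1)I)$. Let $\lambda\to1$. □

## 5 Large Networks

Now let the network be connected, with $N\ge L$ nodes and maximum degree at most $\Delta$. Suppose that an event affects at most $L$ nodes. We label these nodes as before, completing them to a connected set of size $L$ if necessary. Constants, including $a_0$, may now depend on $\Delta$, but not on $N$.

Let $\mathcal K$ be the family of connected sets of $L$ nodes. Each node belongs to at least one and at most $C$ of them. Run (2) on every $K\in\mathcal K$, raising the threshold for $k=0$ to $\phi(\log(\gamma N))$, and stop at the first alarm. This costs $O(N)$ operations per step.

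**Theorem 5.** *Suppose that $\log N\le\gamma^{1/4}$. Then Theorems 1–4 hold in this model, for this algorithm, with $b_0=\log(\gamma N)$ and with $b_1,\dots,b_{\eta-1}$ unchanged.*

*Proof.* See Appendix D. □

The size of the network enters only through the condition $k=0$. Precursors can therefore pay in advance for the search over locations, as well as for the search over times.

## 6 Discussion

The minimax delay of [1] is attained by events that stall just short of significance for a very long time. For events that spread steadily, the earlier changes can supply most of the required evidence, and (6) says how much remains.

Our lower bounds concern the window constraint (1), and are not claimed under the WARL constraint alone. The constants have not been optimized, and we make no claim about performance at moderate $\gamma$. We have assumed identical sensors, known distributions and a bounded event size. It would be interesting to let $\eta$ grow with $\gamma$, since Corollary 2 suggests that a bounded delay may then be possible.

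## A Useful Lemmas

**Lemma 1.** *Let $Y_n$ be the sum of $n$ independent copies of $\ell=\log(f_1(X)/f_0(X))$, and let $\epsilon\in(0,1)$.*

1. *Under $f_0$, $\mathbb Ee^{Y_n/2}=\rho^n$ and $\mathbb P(\sup_nY_n\ge x)\le e^{-x}$. Under $f_1$, the same holds for $-Y_n$.*
2. *Under $f_1$, $\mathbb E\sup_{n\ge0}\big((1-\epsilon)In-Y_n\big)\le C_\epsilon$.*
3. *Under $f_1$, there is $x_\epsilon>0$ such that $\mathbb P\big(\max_{n\le x/I}(Y_n-In)\le\epsilon x\big)\ge1-\epsilon$ for all $x\ge x_\epsilon$.*

*Proof.* Part 1 follows by direct calculation and the maximal inequality for nonnegative supermartingales. For part 2, the function $u\mapsto\mathbb Ee^{u((1-\epsilon)I-\ell)}$ is finite on $[0,1]$ and has right derivative $-\epsilon I$ at zero. It is therefore at most one for some $u>0$, and the maximal inequality gives an exponential tail. Part 3 follows from the strong law of large numbers. □

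**Lemma 2.** *Let $s\le\nu_\eta$, and let $\Phi\ge0$ depend only on the samples at times $s-u,\dots,s-1$. Then*
$$\mathbb E_{\boldsymbol\nu}[\Phi\mid\tau^*\ge s]\le(1+6C_1/a)^{\lceil u/\Gamma\rceil}\,\mathbb E_{\boldsymbol\nu}\Phi\le2^{\lceil u/\Gamma\rceil}\,\mathbb E_{\boldsymbol\nu}\Phi.$$

*Proof.* Up to time $s-1$, the data have the law of an insignificant event. The event $\{\tau^*\ge s-u\}$ contains $\{\tau^*\ge s\}$ and is independent of $\Phi$. So the left side is at most $(q_{s-u}/q_s)\mathbb E\Phi$. By (3), $q_{r-\Gamma}/q_r\le(1-3C_1/a)^{-1}\le1+6C_1/a$ for all $r\le s$. □

## B Proof of Theorem 2

Write $b=b_k$, $M=\lceil b/c\rceil$ and $\beta=b-3\log b$. For large $a_0$ we have $0<\beta<b$.

**Step 1: most windows contain little false alarm probability.** Fix a labelling. Let $\mathbb P'$ be the law under which nodes $1,\dots,k$ change at times $1,1+d_1,\dots$ as prescribed by $\boldsymbol d$, and no other node changes. Put
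$$q_s=\mathbb P'(\tau\ge s),\qquad H(s)=1-q_{s+M}/q_s.$$

By (1), every $q_s$ is positive and
$$\log(q_s/q_{s+n})\le12(\alpha+n/\gamma).$$
For $n\le\gamma/4$, this follows from $-\log(1-x)\le2x$ on $[0,1/2]$. For larger $n$, split the interval into at most $16n/\gamma$ blocks of length at most $\gamma/4$. Each block contributes at most $\log2$.

Since $H(s)\le\log(q_s/q_{s+M})$, telescoping shows that the average of $H$ over any $m$ consecutive values of $s$ is at most
$$\frac{12M}m\Big(\alpha+\frac{m+M}\gamma\Big)\le12M\Big(\frac\alpha m+\frac{1+M}\gamma\Big).\tag{13}$$
For $k\ge1$, use the values $s=\nu_k,\dots,\nu_k+d_k$. For $k=0$, use $s=1,\dots,\Gamma$. In both cases (13) is at most $Cb^2e^{-b}$. By Markov's inequality, all but a fraction $\epsilon$ of these values satisfy
$$H(s)\le C_\epsilon b^2e^{-b}.\tag{14}$$
If $\alpha=0$, then (1) gives (14) for every $s$.

**Step 2: change of measure.** Fix $s$ satisfying (14). Let $\mathbb P$ be the law of the event with the same $\nu_1,\dots,\nu_k$, with $\nu_{k+1}=s$, and with the later gaps taken from $\boldsymbol d$. The quantities $n_k$ and $G_k$ and the law of $S_k$ do not depend on $s$. Put $\sigma=\nu_\eta\ge s$.

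The log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ on $\mathcal F_t$ is $\Lambda[t]=\sum_{i>k}Z_i[\nu_i,t]$. The two laws agree before time $s$, so
$$\mathbb P(\tau<s+M,\ \Lambda[\tau]\le\beta\mid\tau\ge s)\le e^\beta H(s)\le C_\epsilon/b.\tag{15}$$

Let $R=\inf\{t\ge s:\Lambda[t]>\beta\}$, which is independent of $\mathcal F_{s-1}$. On $\{\tau\ge s\}$, outside the event in (15), we have $\tau\ge\min\{R,s+M\}$. Since $M\le Cb$ and $\mathbb P(\tau\ge\sigma)\le\mathbb P(\tau\ge s)$,
$$\mathbb E[\tau-\sigma\mid\tau\ge\sigma]\ge\mathbb E[(\tau-\sigma)^+\mid\tau\ge s]\ge\mathbb E\big(\min\{R,s+M\}-\sigma\big)^+-C_\epsilon.\tag{16}$$

**Step 3: the first passage time.** We show that
$$\mathbb E[\tau-\sigma\mid\tau\ge\sigma]\ge(1-\epsilon)^2\,\mathbb E\,G_k(\beta-S_k)-C_\epsilon.\tag{17}$$

Suppose first that $\sigma-s>M/2$. Then $n_k>M/2$. Using $x^+\le e^{x/2}$, we get $\mathbb E(\beta-S_k)^+\le e^{b/2}\rho^{M/2}\le1$, so (17) is trivial.

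Now suppose that $\sigma-s\le M/2$. Let $\Lambda^*=\max_{t<\sigma}\Lambda[t]\ge0$. Since $\Lambda[\sigma-1]=S_k$, Lemma 1(1) applied in reversed time gives $\mathbb E(\Lambda^*-S_k)\le1$.

Condition on $\mathcal F_{\sigma-1}$ and put $x=\beta-\Lambda^*$. If $x\ge x_\epsilon$, let $n=\lfloor(1-\epsilon)G_k(x)\rfloor$. Then $n\le b/I\le M/2$, and $F_k(n)\le(1-\epsilon)x/I$ by convexity. By Lemma 1(3), with probability at least $1-\epsilon$,
$$\Lambda[t]\le S_k+x\le\beta\qquad\text{for all }\sigma\le t<\sigma+n.$$
On this event, $\min\{R,s+M\}-\sigma\ge n$. If $x<x_\epsilon$, then $G_k(x)\le C_\epsilon$.

The right side of (16) is therefore at least $(1-\epsilon)^2\mathbb EG_k(\beta-\Lambda^*)-C_\epsilon$. The Lipschitz property of $G_k$ gives (17), and hence (8).

To obtain (7), we may assume that $In_k<b$ and $b\ge x_\epsilon$, since otherwise (7) is trivial. By Lemma 1(3), $S_k\le In_k+\epsilon b$ with probability at least $1-\epsilon$. Also $3\log b\le\epsilon b+C_\epsilon$. Hence
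$$\mathbb E\,G_k(\beta-S_k)\ge(1-\epsilon)G_k\big((1-2\epsilon)b-In_k\big)-C_\epsilon.$$
Substitute this into (17) and replace $\epsilon$ by $\epsilon/3$. □

## C Proof of Theorem 3

It suffices to consider $\epsilon\le1/4$. Put $\sigma=\nu_\eta$, $A_i=\sigma-\nu_i$ for $i\le\eta$, and $w_i=W_i[\sigma-1]$. Let $V_k$ be the sum of the $\eta-1-k$ smallest of $w_1,\dots,w_{\eta-1}$. Let $\hat w_k=\max_{i\ge k}w_i$ for $k\ge1$, and $\hat w_0=\infty$.

The symbol $\zeta$ denotes a nonnegative random variable, possibly different at each occurrence, with $\mathbb E[\zeta\mid\tau^*\ge\sigma]\le C_\epsilon$.

Since $\phi$ is increasing and $(L+3)$-Lipschitz, for $x,y\ge0$,
$$h(x+y)\le h(x)+(L+3)\log(1+y),\qquad h(y)\le h(x)+\frac{(L+3)y}{1+x}.\tag{18}$$

**Step 1: the data from time $\sigma$ on.** These data are independent of $\{\tau^*\ge\sigma\}$. Let $t=\sigma+n-1$ with $n\ge1$. A set $K$ of $L-k$ nodes contains at least $\eta-1-k$ of the first $\eta-1$ nodes. By Lemma 1(2), simultaneously for all $n$ and $K$,
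$$\sum_{i\in K}W_i[t]\ge\sum_{i\in K,\,i<\eta}w_i+\sum_{i\in K}Z_i[\max\{\nu_i,\sigma\},t]\ge V_k+(1-\epsilon)IF_k(n)-\zeta.$$
The same lower bound therefore holds for $\sum_{i>k}W_{(i)}[t]$.

Next, let $\Pi_n=\sum_{i}\sum_{r=\sigma}^t\ell_i[r]^+$, so that $\mathbb E\Pi_n\le Cn$. For $k\ge1$,
$$W_{(k)}[t]\le\max_{i\ge k}W_i[t]\le\hat w_k+\Pi_n.$$
By Markov's inequality,
$$\mathbb P\Big(\sup_n\big[(L+3)\log(1+\Pi_n)-\epsilon In\big]>x\Big)\le\sum_n(1+Cn)e^{-(x+\epsilon In)/(L+3)}\le C_\epsilon e^{-x/(L+3)}.$$
By (18) and $n\le F_k(n)$, it follows that for all $n$,
$$h(W_{(k)}[t])\le h(\hat w_k)+\epsilon IF_k(n)+\zeta.$$
For $k=0$ this is trivial.

Put $\mu=1/(1-2\epsilon)\le2$. All conditions in (2) hold at time $t$ once $IF_k(n)\ge\mu(h(\hat w_k)-V_k+\zeta)$ for every $k$. Thus, on $\{\tau^*\ge\sigma\}$,
$$\tau^*-\sigma\le\max_kG_k\big(\mu(h(\hat w_k)-V_k)\big)+\zeta.\tag{19}$$

**Step 2: the thresholds at time $\sigma$.** For $k\ge1$, we claim that $h(\hat w_k)\le h(A_k)+\zeta$. This is clear if $A_k\ge\gamma$, because $h(A_k)$ is then the maximum of $h$.

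If $A_k<\gamma$, then for $i\ge k$,
$$w_i\le\sum_{u=1}^{\nu_k-1}e^{Z_i[\nu_k-u,\nu_k-1]/2}+\sum_{r=\nu_k}^{\sigma-1}\ell_i[r]^+.$$
Node $i$ is unaffected before $\nu_k$. Lemmas 1(1) and 2 therefore give
$$\mathbb E[w_i\mid\tau^*\ge\sigma]\le\sum_u2^{2+u/\Gamma}\rho^u+CA_k\le C(1+A_k).$$
The claim now follows from the second inequality in (18).

We have $A_k=d_k+A_{k+1}$ and $A_{k+1}\le n_k$. The first inequality in (18) then gives
$$h(\hat w_k)\le\phi(b_k)+(L+3)\log(1+n_k)+\zeta\le(1+\epsilon)b_k+\epsilon In_k+\zeta.\tag{20}$$
This also holds for $k=0$.

**Step 3: the evidence at time $\sigma$.** For $i<\eta$, let $m_i=\min\{A_i,\Gamma\}$. By Lemmas 1(2) and 2,
$$w_i\ge Z_i[\sigma-m_i,\sigma-1]\ge(1-\epsilon)Im_i-\zeta.$$
Since $m_i$ is nonincreasing in $i$, we get $V_k\ge(1-\epsilon)I\sum_{k<i<\eta}m_i-\zeta$.

If $A_{k+1}\le\Gamma$, the last sum equals $n_k$, and (20) gives
$$h(\hat w_k)-V_k\le(1+\epsilon)b_k-(1-2\epsilon)In_k+\zeta.$$
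If $A_{k+1}>\Gamma$, then $V_k\ge I\Gamma/2-\zeta\ge\phi(b_0)-\zeta$ for large $a_0$, so $h(\hat w_k)-V_k\le\zeta$.

In both cases, the $k$-th term of (19) is at most $G_k(\mu(1+\epsilon)b_k-In_k)+\zeta$. Taking conditional expectations and decreasing $\epsilon$ proves (9).

For (10), treat $k=0$ separately. Since $V_0\ge S_0$, its term in (19) is at most $\mu G_0(\phi(b_0)-S_0)$. When $A_1\le\gamma$, this variable depends only on the last $\Gamma$ steps before $\sigma$. By Lemma 2, conditioning increases its mean by a factor of at most $1+C/a$. □

## D Proof of Theorem 5

**False alarms.** In the proof of Theorem 1, define an event $B_t^K$ for each $K\in\mathcal K$, and let $B_t$ be their union. If $K$ has no affected node, the raised threshold gives $\mathbb P(B_t^K)\le C/(a\gamma N)$, and there are at most $CN$ such sets. At most $C$ sets ever contain an affected node, and each of them satisfies (4). So (4) holds for the union.

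The factor $L$ in (5) becomes $N$. Since $\log N\le\gamma^{1/4}$, we still have $N\sum_{u>\Gamma}\rho^{u/2}\le\gamma^{-2}$ for large $a_0$. Theorem 1 and Lemma 2 follow as before.

**Upper bound.** Apply Appendix C to $K=\{1,\dots,L\}$, with the threshold $h(\hat w_0)$ replaced by $\phi(b_0)$. The inequality $I\Gamma/2\ge\phi(b_0)$ used in Step 3 remains valid.

**Lower bound.** For $k\ge1$, Appendix B is unchanged. For $k=0$, take $b=\log(\gamma N)$ and define $M$ and $\beta$ as there. By (13), some $s$ satisfies $H(s)\le Cb^2/\gamma$.

We have $|\mathcal K|\ge N/L$, and each member of $\mathcal K$ meets at most $C$ others. We can therefore choose $N'\ge N/C$ pairwise disjoint members. On each chosen $K$, place an event with $\nu_1=s$ and gap vector $\boldsymbol d$. Let $\mathbb P_K$ be its law and $\Lambda_K$ its log-likelihood ratio. Put
$$Q[t]=\frac1{N'}\sum_Ke^{\Lambda_K[t]},\qquad y=\frac{e^\beta}{N'}\in\Big[\frac\gamma{b^3},\frac{C\gamma}{b^3}\Big].$$
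The process $Q$ is the likelihood ratio of the uniform mixture of the $\mathbb P_K$. Hence, for some $K$,
$$\mathbb P_K(\tau<s+M,\ Q[\tau]\le2y\mid\tau\ge s)\le2yH(s)\le C/b.$$

Under $\mathbb P_K$, the process $Q-e^{\Lambda_K}/N'$ is a nonnegative martingale that starts below one and is independent of $\mathcal F_{s-1}$. It ever exceeds $y$ with probability at most $1/y\le b^3/\gamma\le C/b$. If it does not, then $\Lambda_K[\tau]\le\beta$ implies $Q[\tau]\le2y$.

Thus the probability on the left of (15) is at most $C/b$ under $\mathbb P_K$, and the rest of Appendix B applies. The proof of Theorem 4 is unchanged. □
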